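\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[A short proof of a transport estimate]{A short proof of Zaitsev's transport estimate\\ in the one-dimensional central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{transport distance, central limit theorem, quantile coupling, Cram\'er transform, cumulants}

\begin{abstract}
Zaitsev proved that a centered distribution on the line from his class $\mathcal A_1(\tau)$ lies within $c\tau$ of the corresponding Gaussian law in the transport distance with an exponential Orlicz function. We give a short proof, with $c=1600$. Quantiles are compared directly through Cram\'er transforms, so that no large deviation asymptotics are needed. The only quoted tool is Esseen's smoothing inequality.
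\end{abstract}

\maketitle

\section{Introduction}

A binomial random variable can be coupled with a normal one so that their difference has a bounded exponential moment, however large the number of trials. Rio~\cite{Rio} obtained such a bound for sums of independent identically distributed variables with a finite exponential moment, and for Poisson variables. Zaitsev~\cite{Z25} has shown that a bound on the third derivative of the logarithm of the Laplace transform is all that is required. His theorem covers, for example, every sum of independent centered variables bounded in absolute value by~$\tau$, and the error of the coupling is then of order~$\tau$. The purpose of this paper is to give a simpler proof of that theorem.

Put $\psi(x)=e^{|x|}-1$. As in \cite{Rio,Z25}, the transport distance between distributions $F$ and $G$ on the line is
\[
W_\psi(F,G)=\inf\Big\{a>0:\ \inf_\pi\int\psi(|x-y|/a)\,d\pi(x,y)\le1\Big\},
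\]
where $\pi$ runs over the distributions on $\mathbf R^2$ with marginals $F$ and $G$.

Let $\tau>0$. A distribution $F$ on the line with variance $\sigma^2$ belongs to the class $\mathcal A_1(\tau)$ of \cite{Z86} if
\[
\varphi(z)=\log\int e^{zu}\,F\{du\},\qquad\varphi(0)=0,
\]
is defined and analytic in the complex disc $|z|\tau<1$ and satisfies
\begin{equation}\label{class}
|\varphi'''(z)|\le\tau\sigma^2\qquad\text{for }|z|\tau<1.
\end{equation}

We use the same letter for a distribution and its right-continuous distribution function. We write $F(x-)$ for the left limit, $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ for the quantile function, $\widehat F$ for the characteristic function, and $\rho(F,G)=\sup_x|F(x)-G(x)|$ for the Kolmogorov distance. The Gaussian law with mean $a$ and variance $s^2$ is $N(a,s^2)$. Further, $\Phi=N(0,1)$, and $\Phi_F$ is the Gaussian law with the mean and variance of $F$. The letter $c$ stands for positive absolute constants.

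The first statement below is the main result of \cite{Z25} (Theorems 1 and 2 there), with a numerical constant. We derive it from the second, a pointwise bound with no restriction on the size of $\tau/\sigma$ or of $\eta$.

\begin{theorem}\label{main}
Let $F\in\mathcal A_1(\tau)$, $\tau>0$, have mean zero. Then there are random variables $\xi$ and $\eta$ on one probability space, with distributions $F$ and $\Phi_F$, such that
\[
\mathbf E\exp\Big\{\frac{|\xi-\eta|}{1600\,\tau}\Big\}\le2.
\]
In particular, $W_\psi(F,\Phi_F)\le1600\,\tau$.
\end{theorem}

\begin{theorem}\label{point}
Let $F\in\mathcal A_1(\tau)$, $\tau>0$, have mean zero and variance $\sigma^2>0$. Let $\eta$ have distribution $\Phi_F$, and put $\xi=F^{-1}(\Phi_F(\eta))$. Then, with probability one,
\begin{equation}\label{tus}
|\xi-\eta|\le400\,\tau\,(1+\eta^2/\sigma^2).
\end{equation}
\end{theorem}

Theorem \ref{main} is trivial if $\sigma=0$. If $\sigma>0$, the variable $\xi$ of Theorem \ref{point} has distribution $F$, and
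\[
\mathbf E\exp\Big\{\frac{|\xi-\eta|}{1600\,\tau}\Big\}
\le\mathbf E\exp\Big\{\frac{1+\eta^2/\sigma^2}4\Big\}=e^{1/4}\sqrt2<2.
\]
So only Theorem \ref{point} has to be proved. This is done in Section \ref{proof}.

\section{Properties of the classes $\mathcal A_1(\tau)$}

By \eqref{class}, the class $\mathcal A_1(\tau)$ is stable under convolution. Multiplying a random variable by $a\ne0$ replaces $\varphi(z)$ by $\varphi(az)$, and hence $\tau$ by $|a|\tau$. This reduces Theorem~\ref{point} to the case $\sigma=1$. For mean zero and variance one we have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$, so \eqref{class} gives
\begin{equation}\label{second}
|\varphi''(z)-1|\le\tau|z|\qquad\text{for }|z|\tau<1.
\end{equation}
We shall use \eqref{class} only through \eqref{second}.

Up to an absolute factor in $\tau$, condition \eqref{class} is the condition of Statulevi\v cius \cite{St} on the cumulants: $|\gamma_k|\le\frac12k!\,\tau^{k-2}\sigma^2$ for $k\ge3$. Sums of independent centered variables bounded by $\tau$ have distributions in $\mathcal A_1(c\tau)$. So do infinitely divisible laws with L\'evy measure carried by $[-\tau,\tau]$. These facts are not needed in the proof; see \cite[Section 2]{Z25}. The multidimensional extension of Theorem \ref{main} proposed there is not considered in this paper.

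If $M=\int e^{hu}F\{du\}$ is finite, the Cram\'er transform of $F$ with parameter $h$ is the distribution
\[
\overline F\{du\}=M^{-1}e^{hu}F\{du\}.
\]
For $G=N(a,s^2)$, completing the square gives
\begin{equation}\label{gauss}
\int e^{hu}G\{du\}=e^{ah+s^2h^2/2},\qquad\overline G=N(a+s^2h,s^2).
\end{equation}
The idea of studying the tails of $F$ by a normal approximation of $\overline F$ goes back to Cram\'er \cite{Cr}.

Inequalities like \eqref{tus} originate in the work of Koml\'os, Major and Tusn\'ady \cite{KMT}. They are usually obtained, in a restricted range, by inverting a large deviation estimate; see Mason and Zhou \cite{MZ}. Zaitsev's proof takes this route. For $\sigma=1$ and small $\tau$ he establishes
\begin{equation}\label{ld}
1-F(x)=(1-\Phi(x))\exp\{O(\tau x^3)\},\qquad2\le x\le c/\tau,
\end{equation}
using the saddle point estimates of \cite{Z86}, a Berry--Esseen bound for $\overline F$ and perturbation bounds for the Mills ratio. Having regularized $F$, he inverts \eqref{ld}, treats $|x|\le2$ by another argument, and integrates over three zones with the help of a Bernstein inequality. Estimates of the form \eqref{ld} can also be quoted from the method of cumulants \cite{St,DJS}, but this only moves the work into the quoted theorem. The recent coupling bounds of Jirak \cite{J} and of Laha and Austern \cite{LA} are proved under hypotheses of a different kind: weakly dependent sums in the first case, bounded differences or Stein kernels in the second.

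From \cite{Z25} we keep the quantile coupling, the Cram\'er transform and the use of the smoothing inequality. The Fourier estimate in our Lemma \ref{fourier} is the standard one, as in \cite[Lemma 3]{Z25}. The difference is that we never estimate a ratio of tails. For each quantile we compare $F$ with a separate Gaussian law $G$, chosen to have exactly the same normalizing factor $M$ as $F$. That factor then cancels, and by monotonicity alone $\rho(\overline F,\overline G)$ controls the distance between the quantiles of $F$ and $G$ (Lemma \ref{compare}). We choose $h$ so that the quantile of $G$ in question is the median of $\overline G$. In this way relation \eqref{ld}, its inversion, the Mills ratio, the regularization and the separate central zone all drop out.

Our choice of $h$ amounts to the equation $h\varphi'(h)-\varphi(h)=y^2/2$, where $y$ is the standard normal quantile. This equation is familiar from the saddle point formula of Lugannani and Rice \cite{LR}. Its relevance to quantile transforms was pointed out by Reiczigel, Rejt\H o and Tusn\'ady \cite{RRT} and by Harremo\"es and Tusn\'ady \cite{HT}.

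\section{Proof of Theorem \ref{point}}\label{proof}

The first lemma is not restricted to the class $\mathcal A_1(\tau)$, and its bound has no factor depending on $h$.

\begin{lemma}\label{compare}
Let $F$ and $G$ be distributions on the line, with $G$ continuous. Suppose that for some $h>0$
\[
\int e^{hu}F\{du\}=\int e^{hu}G\{du\}=M<\infty,
\]
and let $\overline F$, $\overline G$ be the Cram\'er transforms with parameter $h$. If $F(x-)\le G(m)\le F(x)$, then
\[
|\overline G(x)-\overline G(m)|\le2\rho(\overline F,\overline G).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\overline F,\overline G)$ and $a_+=\max\{a,0\}$. Since $F\{dv\}=Me^{-hv}\overline F\{dv\}$ and $e^{-hv}=\int_v^\infty he^{-hu}\,du$, Fubini's theorem gives the first of the identities
\begin{align*}
1-F(x)&=M\int_{\mathbf R}he^{-hu}\big(\overline F(u)-\overline F(x)\big)_+\,du,\\
1-G(m)&=M\int_{\mathbf R}he^{-hu}\big(\overline G(u)-\overline G(m)\big)_+\,du.
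\end{align*}
The second is obtained in the same way, and so is the first with $x-$ in place of $x$.

Suppose that $\overline G(x)<\overline G(m)-2\rho$. Then
\[
\overline F(u)-\overline F(x)\ge\overline G(u)-\overline G(x)-2\rho>\overline G(u)-\overline G(m)
\]
for all $u$. So the first integrand is at least the second, and is strictly larger for $u\ge m$. Hence $F(x)<G(m)$, contrary to the hypothesis.

Suppose that $\overline G(x)>\overline G(m)+2\rho$. Since $\overline G$ is continuous,
\[
\overline F(u)-\overline F(x-)\le\overline G(u)-\overline G(x)+2\rho<\overline G(u)-\overline G(m)
\]
for all $u$. Now the integrands are in the opposite order, strictly so for $u\ge x$. Hence $F(x-)>G(m)$, which is also excluded.
\end{proof}

We use Esseen's smoothing inequality in the following form \cite[Chapter XVI, \S3]{Fe}. If distributions $H$ and $K$ have the same finite mean, and $K$ has a density bounded by $L$, then for every $T>0$
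\begin{equation}\label{esseen}
\rho(H,K)\le\frac1\pi\int_{-T}^T\frac{|\widehat H(t)-\widehat K(t)|}{|t|}\,dt+\frac{24L}{\pi T}.
\end{equation}

\begin{lemma}\label{fourier}
Let $F\in\mathcal A_1(\tau)$ have mean zero and variance one, and let $0<\tau h\le1/10$. Then the equations
\begin{equation}\label{ms}
m=\varphi'(h),\qquad s^2h^2/2=hm-\varphi(h)
\end{equation}
define numbers $m$ and $s>0$, continuous in $h$, such that
\begin{equation}\label{close}
|m-h|\le\tau h^2/2,\qquad|s-1|\le|s^2-1|\le\tau h.
\end{equation}
The Cram\'er transform $\overline F$ with parameter $h$ satisfies
\[
\rho\big(\overline F,N(m,s^2)\big)\le\tau(7+2h).
\]
\end{lemma}

\begin{proof}
We have $m=\int_0^h\varphi''(u)\,du$, and $s^2=2h^{-2}\int_0^hu\,\varphi''(u)\,du$ is an average of $\varphi''$ over $[0,h]$. So \eqref{second} gives $s^2>0$ and \eqref{close}.

The distribution $\overline F$ has mean $m$. For $|t|\le T=1/(2\tau)$ its characteristic function is, by Taylor's formula,
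\[
e^{\varphi(h+it)-\varphi(h)}=e^{imt-s^2t^2/2+R},\qquad
R=-t^2\int_0^1(1-v)\big(\varphi''(h+ivt)-s^2\big)\,dv.
\]
By \eqref{second} and \eqref{close}, $|\varphi''(h+ivt)-s^2|\le\tau(2h+v|t|)$, whence
\[
|R|\le\tau t^2(h+|t|/6)\le t^2/5.
\]
Since $|e^R-1|\le|R|e^{|R|}$ and $s^2\ge9/10$, the characteristic functions of $\overline F$ and $N(m,s^2)$ differ by at most $|R|e^{-t^2/4}$. By \eqref{esseen},
\begin{align*}
\rho\big(\overline F,N(m,s^2)\big)
&\le\frac\tau\pi\int_{\mathbf R}\Big(h|t|+\frac{t^2}6\Big)e^{-t^2/4}\,dt+\frac{48\,\tau}{\pi s\sqrt{2\pi}}\\
&\le\tau\Big(\frac{4h}\pi+\frac2{3\sqrt\pi}+6.5\Big)\le\tau(7+2h).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{point}]
We may take $\sigma=1$. When $\eta=y$, the value $x$ of $\xi$ satisfies
\begin{equation}\label{quant}
F(x-)\le\Phi(y)\le F(x).
\end{equation}
Since $\mathbf P\{\eta=0\}=0$ and $(1+|y|)^2\le2(1+y^2)$, it suffices to show that any $x$ and $y\ne0$ related by \eqref{quant} satisfy
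\begin{equation}\label{goal}
|x-y|\le200\,\tau b^2,\qquad\text{where }b=1+|y|.
\end{equation}
Relation \eqref{quant} and the class $\mathcal A_1(\tau)$ are preserved when $F$ is reflected about the origin and $x,y$ change sign. So we assume that $y>0$.

\smallskip
\emph{Case $1$: $\tau b\le1/48$.}
Lemma \ref{fourier} applies to every $h\in(0,2y]$. By \eqref{close}, the continuous function $h\mapsto sh$ tends to zero as $h\to0$ and exceeds $y$ at $h=2y$. Fix $h\in(0,2y)$ with $sh=y$, and put
\[
G=N(m-s^2h,\,s^2).
\]
By \eqref{gauss} and \eqref{ms},
\[
\int e^{hu}G\{du\}=e^{\varphi(h)},\qquad\overline G=N(m,s^2),\qquad G(m)=\Phi(sh)=\Phi(y).
\]
In view of \eqref{quant}, Lemma \ref{compare} applies. Together with Lemma \ref{fourier} it gives
\[
\Big|\Phi\Big(\frac{x-m}s\Big)-\frac12\Big|\le2\tau(7+2h)\le14\,\tau b<\frac13.
\]
As $\Phi$ is concave on $[0,\infty)$ and $\Phi(1)>5/6$, we have $|\Phi(v)-\frac12|\ge\frac13\min\{|v|,1\}$ for all $v$. Hence $|x-m|\le42\,s\tau b\le47\,\tau b$. By \eqref{close},
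\[
|m-y|\le|m-h|+h|s-1|\le\tfrac32\tau h^2\le6\,\tau y^2.
\]
Adding the two bounds, we get \eqref{goal}.

\smallskip
\emph{Case $2$: $\tau b>1/48$.}
Here Markov's inequality is enough. By \eqref{quant}, both $\mathbf P\{\xi\ge x\}$ and $\mathbf P\{\xi\le x\}$ are at least
\[
1-\Phi(y)\ge\Phi(b)-\Phi(b-1)\ge(2\pi)^{-1/2}e^{-b^2/2}\ge e^{-2b^2}.
\]
Define $h$ by $1/h=\tau+1/b$. Then $h<b$ and $\tau h<1$, and \eqref{second} gives $\varphi(\pm h)\le h^2$. Markov's inequality for $e^{h\xi}$ and $e^{-h\xi}$ now yields $e^{-2b^2}\le e^{h^2-h|x|}$, that is,
\[
|x|\le h+2b^2/h\le3b+2\tau b^2.
\]
Therefore $|x-y|\le4b+2\tau b^2\le194\,\tau b^2$. This proves \eqref{goal}, and with it both theorems.
\end{proof}

\end{document}
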